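\documentclass{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\def\htheta{\widehat{\theta}}
\def\ttheta{\widetilde{\theta}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\key{\operatorname{key}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cG{\mathcal{G}}
\newcommand{\ave}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Near-Optimal Nonlinear Filtering\\ by Dynamic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking a high-dimensional state from a fast stream of noisy measurements is
a basic task in signal processing. For nonlinear dynamics, its Bayesian
solution is generally out of computational reach. Dynamic mirror descent (DMD)
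costs one evaluation of the model per round, but its known guarantees do not
say how far from optimal it is on a given system. This paper shows that for
\emph{every} contractive model that is fully observed, with isotropic Gaussian
noises, DMD has at most $18$ times the mean squared error of the optimal
\emph{batch smoother}. The constant does not depend on the dimension, the
horizon or the noise levels, and the step size does not depend on the
dynamics. Related bounds cover model mismatch and missing data. With arbitrary
sensors and a strictly contractive model, a square-root law holds instead: if
the Bayes predictor has normalized error $\varepsilon$, then DMD with
simulated noise has error at most $4\sqrt{\varepsilon}$. No efficient
algorithm can improve this exponent. This holds unconditionally for algorithms
that use the model as a simulator, and for all polynomial-time algorithms if
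one-way functions exist.
\end{abstract}

\section{Introduction}

Cameras, radio arrays and environmental sensor networks now report millions of
numbers many times per second. The faster such an instrument runs, the less
the scene changes between frames and the noisier each frame becomes. An
accurate estimate of the current state must pool many frames, and it can do so
only with a model of how the state evolves.

When this model is stochastic, the best estimate is the posterior mean
\cite{BC09}. For linear Gaussian models the Kalman filter computes it. For
nonlinear models it must be approximated, which is difficult in high
dimension. Standard particle filters can need exponentially many particles
\cite{BBL08}. Localized versions avoid this growth by assuming spatial
structure and strong mixing \cite{RvH15}. Ensemble Kalman filters are cheap,
but are known to approach the optimal filter mainly in linear or nearly linear
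settings; see \cite{HPS26}. Constant-gain observers such as 3DVar have error
bounds in terms of the noise levels \cite{PTS09,Brett13,SS15}. Those bounds do
not say how much better the optimal filter would do on the same system.

Online convex programming offers another route. The \emph{dynamic mirror
descent} (DMD) method of Hall and Willett \cite{HW15} alternates a gradient
step with one application of a contractive dynamical model. Its regret is
controlled by the total deviation $V_\Phi$ of the comparator sequence from the
model, and Zhang, Lu and Zhou \cite{ZLZ18} sharpened the bound to the minimax
rate $O(\sqrt{T(1+V_\Phi)})$. The aim in \cite{HW15} was to measure what is
lost by using a cheap online method in place of an intractable batch method.
These bounds do so only in the worst case. A state driven by noise deviates
from the model at every step. The bounds are then linear in $T$ and the same
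for all models, however much of the noise a model damps.

This paper measures the loss for each individual model. When the whole state
is measured, DMD is within an absolute constant of the best estimator that has
all the data and unlimited computation. The dynamics need not be smooth,
spatially local, strictly stable or close to linear. We know of no earlier
filter with such a guarantee at a cost polynomial in the dimension. When only
part of the state is measured, no efficient method can have such a guarantee.
We determine the best exponent that efficient methods can reach in that case,
and a variant of DMD reaches it.

\subsection{Organization of paper and main contributions}

Section~\ref{sec:prob} defines the model and the benchmarks.
Section~\ref{sec:dmd} states the main result, the comparison of DMD with the
batch smoother, and a companion bound that allows model mismatch.
Section~\ref{sec:partial} treats missing data and gives the square-root law
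for arbitrary sensors. Section~\ref{sec:lower} shows that efficient algorithms
cannot improve on that law. Section~\ref{sec:conc} lists open questions, and
Appendix~\ref{sec:proofs} contains the proofs.

\section{Problem formulation}\label{sec:prob}

For $t=1,\ldots,T$, a state $\theta_t\in\reals^d$ and an observation $x_t$ are
generated by
\begin{equation}\label{eq:model}
\theta_t=\Phi_t(\theta_{t-1})+\sigma w_t,\qquad x_t=H_t\theta_t+\tau\xi_t .
\end{equation}
The $w_t$ and $\xi_t$ are independent standard Gaussian vectors,
$\sigma,\tau>0$, and each matrix $H_t$ has operator norm at most one. Unless
stated otherwise, $\theta_0$, $\Phi_t$ and $H_t$ are deterministic and known.
Every $\Phi_t$ is \emph{contractive}, which means that
\[
\|\Phi_t(\theta)-\Phi_t(\theta')\|\le\|\theta-\theta'\|
\quad\text{for all }\theta,\theta'\in\reals^d .
\]
This is the Euclidean case of the assumption in \cite{HW15}. It covers image
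shifts, projections onto convex sets, proximal steps for convex energies such
as total variation, and recurrent networks $\theta\mapsto\tanh(A\theta+c_t)$
with $\|A\|\le1$.

The Forecaster issues a prediction $\htheta_t$ before seeing $x_t$, and a
filtered estimate $\ttheta_t$ afterwards.

\begin{definition}[Errors and benchmarks]
The \emph{prediction error} and the \emph{filtering error} are
\[
\cE=\sum_{t=1}^T\E\|H_t(\htheta_t-\theta_t)\|^2,\qquad
\cF=\sum_{t=1}^T\E\|H_t(\ttheta_t-\theta_t)\|^2 .
\]
We write $\cP$ for the same sum when the estimate is the \emph{Bayes
predictor} $\E[\theta_t\mid x_1,\ldots,x_{t-1}]$, and $\cS$ when it is the
\emph{batch smoother} $\E[\theta_t\mid x_1,\ldots,x_T]$.
\end{definition}

No estimator, online or offline, has error below $\cS$. Under the loss
$\ell_t(\theta)=\frac12\|x_t-H_t\theta\|^2$, the expected regret against the
true trajectory is $\cE/2$. Thus $\cP/2$ is the least expected regret that any
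Forecaster can have on the given model.

High-velocity streams have $\sigma\ll\tau$. If $H_t=I$, the optimal error per
round then ranges from order $\sigma^2d$, for a constant map, to order
$\sigma\tau d$, for the identity. Worst-case analyses give the upper end for
every model, so they can be off by the unbounded factor $\tau/\sigma$.

\section{Dynamic Mirror Descent as a filter}\label{sec:dmd}

All our upper bounds concern Algorithm~\ref{alg:dmd}. It stores one state
vector, with no covariance matrix, ensemble or importance weights.

\begin{algorithm}[ht]
\caption{DMD with optional simulated noise}\label{alg:dmd}
\begin{algorithmic}
\STATE Given $\lambda>0$ and covariance matrices $\Gamma_t$, set
$\ttheta_0=\theta_0$.
\FOR{$t=1,\ldots,T$}
\STATE Draw $\zeta_t\sim N(0,I_d)$ and predict
$\htheta_t=\Phi_t(\ttheta_{t-1})+\Gamma_t^{1/2}\zeta_t$.
\STATE Observe $x_t$ and set
$\ttheta_t=\arg\min_\theta\ \lambda\ell_t(\theta)+\frac12\|\theta-\htheta_t\|^2$.
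\ENDFOR
\end{algorithmic}
\end{algorithm}

When $H_t=I$ and $\Gamma_t=0$, the update is
\begin{equation}\label{eq:dmd}
\ttheta_t=(1-\eta)\Phi_t(\ttheta_{t-1})+\eta x_t,\qquad
\eta=\frac{\lambda}{1+\lambda}.
\end{equation}
Up to indexing, this is exactly the Euclidean DMD of \cite{HW15} with step
size $\eta$. For other $H_t$, Algorithm~\ref{alg:dmd} takes the gradient step
in implicit form.

\subsection{Comparison with the batch smoother}

\begin{theorem}[Near-optimality of DMD]\label{thm:main}
Let $H_t=I$, and run Algorithm~\ref{alg:dmd} with $\lambda=\sigma/\tau$ and
$\Gamma_t=0$. For all contractive $\Phi_1,\ldots,\Phi_T$ and all $d$, $T$,
$\sigma$ and $\tau$,
\[
\cF\le18\,\cS .
\]
If instead $\theta_0$ is random and independent of the noises, and $\ttheta_0$
is any fixed vector, then
$\sqrt{\cF}\le\sqrt{18\,\cS}
+\big(\frac{\tau}{2\sigma}\E\|\ttheta_0-\theta_0\|^2\big)^{1/2}$.
\end{theorem}

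A scalar gain therefore adapts to the effective dimension of the dynamics,
even when the slowly damped directions depend on the unknown state. No online
method can have a constant below $2$. That is the classical steady-state ratio
between the Kalman filter and smoother for a random walk, as
$\sigma/\tau\to0$.

The theorem also has two consequences for the optimal estimators themselves.
Future data can lower the total Bayes error by at most a constant factor.
Moreover, simulating DMD determines the optimal error up to a constant,
whereas posterior Cram\'er--Rao bounds \cite{TMN98} bound it only from below.

The step size is $\eta=\sigma/(\sigma+\tau)$. With this value,
\eqref{eq:dmd} can be rewritten as
\begin{equation}\label{eq:match}
\ttheta_t=(1-\eta)\big(\Phi_t(\ttheta_{t-1})+\sigma\xi_t\big)+\eta\,\theta_t .
\end{equation}
DMD thus runs an exact copy of the stochastic model, driven by the
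\emph{measurement} noise, and pulls the copy toward the true state. We show
that its error is at most a constant times the spread of two independent runs
of the model that separated about $\tau/\sigma$ steps ago. We then show that
the whole observation record leaves a constant fraction of that spread
unexplained.

The same gain appears in the work of Picard \cite{Pic86}, who proved it
asymptotically optimal for a fixed scalar diffusion as the measurement noise
vanishes. In that limit the drift does not affect the leading term of the
error. Theorem~\ref{thm:main} holds uniformly over the dynamics, which can
change the order of the error.

This uniformity fails if the step size is changed by a constant factor. Take
$\tau=1$, $\sigma<1$, $\rho=1-\sigma$ and $n=\lceil1/\sigma\rceil$, and let
\[
\Phi(y,s)=\big(0,\ \rho s+\sqrt{1-\rho^2}\,\|y\|\big),\qquad
(y,s)\in\reals^n\times\reals .
\]
The total prior variance of $\theta_t$ is at most $4\sigma$, so
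$\cS\le4\sigma T$. Let $g\sim N(0,I_n)$. For $t\ge2$, the bias $m_t$ of
\eqref{eq:dmd} in the last coordinate obeys
\[
m_t=(1-\eta)\Big[\rho\,m_{t-1}
+\sqrt{1-\rho^2}\,\big(\eta\sqrt{1+\sigma^2}-\sigma\big)\E\|g\|\Big].
\]
For $\eta=c\sigma$, its fixed point tends to $\sqrt2\,(c-1)/(c+1)$ as
$\sigma\to0$. Hence $\cF/\cS$ is unbounded for every constant $c\ne1$.

\subsection{Model mismatch}

The next bound does not require the state to follow the model. Its benchmarks
are the Bayes estimators that know the true law.

\begin{theorem}[Arbitrary driving sequences]\label{thm:mismatch}
Let $\theta_t=\Phi_t(\theta_{t-1})+\sigma H_t^\top v_t$, where
$v=(v_1,\ldots,v_T)$ is any square-integrable random sequence independent of
the $\xi_t$. Let $W$ be the quadratic Wasserstein distance from the law of $v$
to the standard Gaussian law. With $\lambda=\sigma/\tau$ and $\Gamma_t=0$,
\[
\sqrt{\cF}\le\sqrt{2\cS+\cP}+\tau W
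\qquad\text{and}\qquad \cE\le(1+\lambda)^2\cF .
\]
\end{theorem}

When $H_t=I$, every trajectory has the stated form. The distance $W$ takes the
place of $V_\Phi$, but it compares the residuals with white noise and not with
zero. For example, if the state follows \eqref{eq:model} with other maps
$\Psi_t$, which need not be contractive, then
\[
W^2\le\sigma^{-2}\sum_t\E\|\Psi_t(\theta_{t-1})-\Phi_t(\theta_{t-1})\|^2 .
\]
When $W=0$, the expected regret of DMD is at most $3(1+\sigma/\tau)^2$ times
the least possible. This is true for sensors of any rank, provided that the
process noise enters through $H_t^\top$.

\section{Prediction from incomplete observations}\label{sec:partial}

We return to \eqref{eq:model}, where noise also enters directions that the
sensors do not see. Algorithm~\ref{alg:dmd} now uses simulated noise to keep
its copy of the model exact.

\subsection{Missing data}

\begin{theorem}[Random sensors]\label{thm:missing}
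Let $\sigma\le\tau$. Let the $H_t$ be independent random matrices, independent
of the noises and revealed at the start of round $t$, with $\|H_t\|\le1$ and
$\E H_t^\top H_t\succeq\mu I$ for some $\mu>0$. With $\lambda=\sigma/\tau$ and
$\Gamma_t=\sigma^2(I-H_t^\top H_t)$,
\[
\sum_{t=1}^T\E\|\ttheta_t-\theta_t\|^2\le C\mu^{-3}\,\cS_{\rm full},
\]
where $C$ is an absolute constant and $\cS_{\rm full}$ is the error of the
batch smoother with complete observations, $H_t=I$.
\end{theorem}

The incomplete observations can be simulated from complete ones, so no
estimator of the state has error below $\cS_{\rm full}$. In particular, DMD
remains optimal up to a constant when half of the pixels are missing at
random, which is the sampling pattern in two of the experiments in
\cite{HW15}.

\subsection{Arbitrary sensors}

Now let the $H_t$ be arbitrary, and let each $\Phi_t$ be $\rho$-Lipschitz for
some $\rho<1$. Set
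\[
\kappa=\frac{\sigma^2}{1-\rho^2},\qquad \cV=\kappa\sum_{t=1}^T\|H_t\|_F^2 .
\]
The state $\theta_t$ is a $\sqrt\kappa$-Lipschitz function of the process
noise. By the Gaussian Poincar\'e inequality, $\cV$ bounds the error of the
prior mean, which ignores the data. We use $\cV$ as the unit of error.

\begin{theorem}[Square-root law]\label{thm:sqrt}
Suppose that $\cP\le\varepsilon\cV$ and that
$\lambda=\kappa\sqrt\varepsilon/\tau^2$ is at most $1/2$. Then
Algorithm~\ref{alg:dmd} with this $\lambda$ and $\Gamma_t=\sigma^2I$ satisfies
\[
\cE\le4\sqrt\varepsilon\;\cV .
\]
\end{theorem}

Whenever the Bayes predictor is accurate, a single simulated trajectory is
accurate too, whatever the dimension and the number of sensors.

\section{Computational limits}\label{sec:lower}

For linear models the Kalman filter attains $\varepsilon$ efficiently. One
might therefore expect ensembles, particles or second-order updates to remove
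the square root in general. The next theorem rules this out.

Call a model \emph{scalar} if $\Phi_t=\Phi$ is time-invariant and
$\rho$-Lipschitz with $\rho<1$, $\theta_0=0$, $\kappa=\tau=1$, and $H_t$ reads
one fixed coordinate. For such a model $\cV=T$, and the error of an algorithm
is its expected total squared error on the observed coordinate.

\begin{theorem}[Optimality of the square-root law]\label{thm:lower}
There are absolute constants $c,C>0$ for which the following statements hold,
even for algorithms that see all of $x_1,\ldots,x_T$ in advance.
\begin{itemize}
\item[(a)] Let $0<\varepsilon\le1/4$ and $N\ge2$. There is a family of scalar
models in dimension $d\le C\varepsilon^{-3}\log^7(N/\varepsilon)$ with two
properties whenever $2d\le T\le N$. Every member has $\cP\le\varepsilon T$.
Every randomized algorithm that accesses $\Phi$ only through at most $N$
evaluations has, on some member, error at least
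\[
\frac{c\,\sqrt\varepsilon\;T}{\log^{5/2}(N/\varepsilon)} .
\]
\item[(b)] Suppose that one-way functions exist, and let $\delta>0$. There is
a sequence of scalar models with $\cP\le\varepsilon T$ and $\varepsilon\to0$,
in which $d$, $T$ and the time to compute $\Phi$ are polynomial in
$1/\varepsilon$. Every randomized polynomial-time algorithm\footnote{Real
inputs are rounded to polynomially many bits.} has error at least
$\varepsilon^{1/2+\delta}T$ on all but finitely many of them.
\end{itemize}
\end{theorem}

Part (a) applies to particle filters, ensemble Kalman filters and any other
method that learns about the dynamics by simulating them. In the worst case,
polynomially many evaluations improve on the single trajectory of
Theorem~\ref{thm:sqrt} by at most logarithmic factors. Part (b) shows that a
full description of the model does not improve the exponent.

Cryptographic obstacles to learning an unknown system appear in \cite{DBH25},
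and computational gaps for tracking with exp-concave losses appear in
\cite{ABH26}. Here the model is known, and contraction limits how large the
gap can be. In our construction, noise that enters unobserved coordinates
forms a secret key. As the key shrinks, the model can write $L$ pseudorandom
bits of squared amplitude about $1/L$ into the observed coordinate, each for
$L$ rounds. The Bayes predictor pays once to learn the key, while an efficient
algorithm pays for every bit.

\section{Conclusions and future directions}\label{sec:conc}

For fully observed contractive models, DMD is within a constant factor of the
optimal batch estimator on every instance. With arbitrary sensors and strictly
contractive models, it attains the square root of the normalized Bayes error,
and no efficient method has a better exponent.

Several questions remain. The best constant for an online method in
Theorem~\ref{thm:main} lies between $2$ and $18$. We have not optimized the
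dependence on $\mu$ in Theorem~\ref{thm:missing}, which matters for heavily
compressed measurements. Our proofs also do not cover the non-Euclidean
Bregman divergences and data-dependent models allowed in \cite{HW15}.

\appendix
\section{Proofs}\label{sec:proofs}

Dividing states and observations by $\tau$ preserves contractivity and leaves
$\lambda$ unchanged, so we assume $\tau=1$. For a random vector, $\Var$ is the
sum of the variances of its coordinates. We use two standard facts about a
standard Gaussian vector $U$ of any dimension.
\begin{itemize}
\item The Poincar\'e inequality: $\Var g(U)\le\E\|\nabla g(U)\|^2$ for every
real Lipschitz function $g$.
\item Talagrand's inequality \cite{Tal96}: every law $Q$ has a coupling
$(U',U)$ with $U'\sim Q$ and $\E\|U'-U\|^2\le2\,{\rm KL}(Q\,\|\,N(0,I))$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\eta=\sigma/(1+\sigma)$, so that $1-\eta=1/(1+\sigma)$ and
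$\eta=\sigma(1-\eta)$. We first bound the error of the smoother from below.
For additive Gaussian channels, the following inequality appears in Klartag
and Ordentlich \cite{KO24}. We need it for channels with feedback.

\begin{lemma}\label{lem:channel}
Let $U$ be standard Gaussian, and let $O$ have density $p_u$ given $U=u$.
Suppose that $\int p_{u'}^2/p_u\le\exp(\Lambda\|u-u'\|^2)$ for all $u,u'$.
Then every square-integrable $f$ satisfies
\[
\Var f(U)\le(1+\Lambda)\,\E\Var(f(U)\mid O).
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:channel}:}
By summing over coordinates and approximating in $L^2$, we may take $f$ real,
bounded and centered. Let $\phi(O)=\E[f(U)\mid O]$ and
$g(u)=\E[\phi(O)\mid U=u]$. By the Cauchy--Schwarz inequality,
\[
|g(u')-g(u)|^2\le\Var(\phi\mid U=u)\,\big(e^{\Lambda\|u-u'\|^2}-1\big).
\]
Hence $g$ is Lipschitz, and
$\|\nabla g(u)\|^2\le\Lambda\Var(\phi\mid U=u)$ almost everywhere. The
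Poincar\'e inequality gives $\E g^2\le\Lambda(\E\phi^2-\E g^2)$, that is,
$\E g^2\le\frac{\Lambda}{1+\Lambda}\E\phi^2$. Also
$\E\phi^2=\E[fg]\le(\E f^2\,\E g^2)^{1/2}$. Together these give
$\E\phi^2\le\frac{\Lambda}{1+\Lambda}\E f^2$. The claim follows because
$\E\Var(f\mid O)=\E f^2-\E\phi^2$. \hfill$\Box$

\medskip
Let $S_t=\E\Var(\theta_t\mid x_1,\ldots,x_T)$, so that $\cS=\sum_tS_t$.

\begin{lemma}\label{lem:spread}
Let $H_t=I$. For $1\le l\le t\le T$,
\[
\E\Var(\theta_t\mid\theta_{t-l})\le
\Big(1+\sigma l+\frac{\sigma^2l(l+1)}2\Big)S_t .
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:spread}:}
We give the smoother extra information, which can only lower its error. First
reveal $\theta_0$ and all noises up to time $t-l$, and condition on them. Then
$\theta_t$ is a function of $U=(w_{t-l+1},\ldots,w_t)$. For each $s>t$, also
reveal
\[
y_s=(1-\eta)\Phi_s(\theta_{s-1})+w_s .
\]
Eliminating $w_s$ from \eqref{eq:model} gives
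\begin{equation}\label{eq:future}
\theta_s=(1-\eta)\Phi_s(\theta_{s-1})+\sigma y_s,\qquad s>t .
\end{equation}
Let $O=(x_{t-l+1},\ldots,x_t,y_{t+1},x_{t+1},\ldots,y_T,x_T)$. Given $U$ and
the earlier entries of $O$, each entry is Gaussian with identity covariance.
Its mean is $\theta_s$ for $x_s$, and $(1-\eta)\Phi_s(\theta_{s-1})$ for
$y_s$.

Fix the entries of $O$ and change $U$ by a vector of norm $\Delta$. By
contractivity, $\theta_{t-l+j}$ moves by at most $\sigma\sqrt j\,\Delta$ for
$1\le j\le l$. By \eqref{eq:future}, the means of $y_{t+j}$ and $x_{t+j}$ each
move by at most $(1-\eta)^j\sigma\sqrt l\,\Delta$. We have
\[
2\sum_{j\ge1}(1-\eta)^{2j}=\frac{2}{\sigma(2+\sigma)}\le\frac1\sigma ,
\]
so the squares of all these bounds sum to at most $\Lambda\Delta^2$, where
$\Lambda=\sigma^2l(l+1)/2+\sigma l$. The likelihood ratio of a unit Gaussian
shifted by $a$ has second moment $e^{\|a\|^2}$. Integrating out the entries of
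$O$ from last to first thus verifies the hypothesis of
Lemma~\ref{lem:channel}. Apply that lemma to $f(U)=\theta_t$, and average over
the revealed past. \hfill$\Box$

\medskip
We now compare DMD with a process $Z_t$ that is reset to the true state at
random times. Fix $p\in(0,1)$. Let $Z_0=\theta_0$ and
$Z_t'=\Phi_t(Z_{t-1})+\sigma\xi_t$. Using independent coins, set
$Z_t=\theta_t$ with probability $p$, and $Z_t=Z_t'$ otherwise. Define
\[
a_t=\Phi_t(\ttheta_{t-1})-\Phi_t(Z_{t-1}),\quad b_t=Z_t'-\theta_t,\quad
D_t=\E\|\ttheta_t-Z_t\|^2,\quad B_t=\E\|b_t\|^2 .
\]
Contractivity gives $\E\|a_t\|^2\le D_{t-1}$.

Suppose that the last reset before time $t$ occurred at time $t-l$, where time
$0$ counts as a reset. Given $\theta_{t-l}$, the vectors $Z_t'$ and $\theta_t$
are then independent and identically distributed. Their mean squared distance
is $2\,\E\Var(\theta_t\mid\theta_{t-l})$. The age $l$ is a geometric variable
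truncated at $t$, so $\E l\le1/p$ and $\E[l(l+1)]\le2/p^2$.
Lemma~\ref{lem:spread} yields
\begin{equation}\label{eq:B}
B_t\le2\Big(1+\frac\sigma p+\frac{\sigma^2}{p^2}\Big)S_t .
\end{equation}

Take $p=\eta$. Then $\sigma/p=1+\sigma$, and $B_t\le6(1+\sigma)^2S_t$. Average
over the coin at time $t$ alone. By \eqref{eq:match}, the vector
$\ttheta_t-Z_t$ has mean $(1-\eta)a_t$ and variance
$\eta(1-\eta)\|b_t\|^2$. Therefore
\[
D_t\le(1-\eta)^2D_{t-1}+\eta(1-\eta)B_t ,
\qquad
\sum_{t=0}^{T-1}D_t\le\frac{D_0}{\eta(2-\eta)}+\frac12\sum_{t=1}^TB_t .
\]
Equation \eqref{eq:match} also gives $\ttheta_t-\theta_t=(1-\eta)(a_t+b_t)$.
By Minkowski's inequality,
\begin{align*}
\sqrt{\cF}
&\le(1-\eta)\Big[\big(1+2^{-1/2}\big)\Big(\sum_tB_t\Big)^{1/2}
+\Big(\frac{D_0}{\eta(2-\eta)}\Big)^{1/2}\Big]\\
&\le\big(1+2^{-1/2}\big)\sqrt{6\,\cS}+\sqrt{D_0/(2\sigma)} .
\end{align*}
Since $6(1+2^{-1/2})^2<18$, both claims follow. \hfill$\Box$

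\subsection{Proof of Theorem~\ref{thm:mismatch}}

Write $z=(H_t\theta_t)_{t\le T}$, so that $x=z+\xi$. The next lemma combines
Talagrand's inequality with a discrete-time form of Duncan's relation between
information and causal estimation error \cite{Dun70}.

\begin{lemma}\label{lem:couple}
Let $w$ be a standard Gaussian vector such that $(w,z)$ is independent of
$\xi$. On an enlarged probability space there is a standard Gaussian $w'$,
independent of $x$, with $\E\|w-w'\|^2\le\cP$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:couple}:}
Apply Talagrand's inequality to the conditional law of $w$ given $x$. The
resulting $w'$ is standard Gaussian given $x$, and
$\E\|w-w'\|^2\le2I(w;x)\le2I(z;x)$, where $I(\cdot\,;\cdot)$ is mutual
information. For any law $Q$, we have
$I(z;x)\le\E\,{\rm KL}(N(z,I)\,\|\,Q)$. Let $Q$ draw each $x_t$ from the unit
Gaussian centered at $\E[z_t\mid x_1,\ldots,x_{t-1}]$. By the chain rule, the
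right side is then $\cP/2$. \hfill$\Box$

\medskip
Let $J$ map an input sequence $x$ to the output $(H_t\ttheta_t)_{t\le T}$ of
the algorithm. Each $\ttheta_t$ is the unique solution of
\begin{equation}\label{eq:opt}
\ttheta_t-\Phi_t(\ttheta_{t-1})=\sigma H_t^\top(x_t-H_t\ttheta_t).
\end{equation}
Let $\Delta$ denote differences between the runs on two inputs. Since
$\Delta\ttheta_0=0$,
\[
\sigma\ave{\Delta x-\Delta J,\Delta J}\ge
\sum_t\big(\|\Delta\ttheta_t\|^2
-\|\Delta\ttheta_{t-1}\|\,\|\Delta\ttheta_t\|\big)\ge0 .
\]
Equivalently, $\|\Delta J-\frac12\Delta x\|\le\frac12\|\Delta x\|$, the usual
property of the resolvent of a monotone operator \cite{Min62}. Define
$R(z,u)=J(z+u)-z$. If $z$ changes by $a$ and $u$ by $b$, then $R$ changes by
at most
\[
\tfrac12\|a+b\|+\tfrac12\|a-b\|\le\big(\|a\|^2+\|b\|^2\big)^{1/2}.
\]
The true trajectory solves \eqref{eq:opt} for the input $z+v$, so $R(z,v)=0$.
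On the other hand, $\cF=\E\|R(z,\xi)\|^2$.

Couple $v$ with a standard Gaussian $w$, independently of $\xi$, so that
$\E\|v-w\|^2=W^2$. Take $w'$ from Lemma~\ref{lem:couple}. Draw $z'$ from the
posterior of $z$ given $x$, conditionally independently of everything else.
Then $\E\|z-z'\|^2=2\cS$, and $(z',w')$ has the same law as $(z,\xi)$. Since
\[
\|R(z',w')\|\le\big(\|z'-z\|^2+\|w'-w\|^2\big)^{1/2}+\|w-v\| ,
\]
Minkowski's inequality gives the first claim. For the second, \eqref{eq:opt}
implies
\[
(I+\sigma H_tH_t^\top)(H_t\ttheta_t-z_t)
=(H_t\htheta_t-z_t)+\sigma H_tH_t^\top\xi_t .
\]
The last term is centered and independent of the one before it. Taking
expected squared norms gives $\cE\le(1+\sigma)^2\cF$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:missing}}

Let $M_t=H_t^\top H_t$ and $\xi_t'=H_t^\top\xi_t+(I-M_t)^{1/2}\zeta_t$. Given
the sensors and the process noise, the $\xi_t'$ are independent standard
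Gaussian vectors. They are therefore independent of both. Solving the update
gives
\[
\ttheta_t=(I-K_t)\big(\Phi_t(\ttheta_{t-1})+\sigma\xi_t'\big)+K_t\theta_t,
\qquad K_t=\sigma M_t(I+\sigma M_t)^{-1}.
\]
With $\eta=\sigma/(1+\sigma)$, we have $\eta M_t\preceq K_t\preceq\eta I$.

Define $Z_t$, $a_t$, $b_t$, $D_t$ and $B_t$ as in the proof of
Theorem~\ref{thm:main}, with $\xi'_t$ in place of $\xi_t$ and $p=\mu\eta/4$.
The bound \eqref{eq:B} still holds, with $S_t$ computed for complete
observations. As $\sigma/p\le8/\mu$, it gives
$\sum_tB_t\le146\mu^{-2}\cS_{\rm full}$.

If there is no reset at time $t$, then $\ttheta_t-Z_t=(I-K_t)a_t-K_tb_t$. By
convexity in an eigenbasis of $K_t$, its squared norm is at most
$a_t^\top(I-K_t)a_t+b_t^\top K_tb_t$. If there is a reset, then
$\ttheta_t-Z_t=(I-K_t)(a_t+b_t)$, whose squared norm is at most
$2\|a_t\|^2+2\|b_t\|^2$. The matrix $K_t$ is independent of $(a_t,b_t)$, so
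\[
D_t\le(1-\mu\eta+2p)D_{t-1}+(\eta+2p)B_t
\le\Big(1-\frac{\mu\eta}2\Big)D_{t-1}+\frac{3\eta}2B_t .
\]
Hence $\sum_tD_t\le(3/\mu)\sum_tB_t$. Finally,
$\ttheta_t-\theta_t=(I-K_t)(a_t+b_t)$, so the total error is at most
$2\sum_tD_t+2\sum_tB_t\le(8/\mu)\sum_tB_t$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:sqrt}}

Let $g_t=\nabla\ell_t(\htheta_t)$. The objective that defines $\ttheta_t$ is
$1$-strongly convex. By convexity of $\ell_t$, its minimum is at least
$\lambda\ell_t(\htheta_t)-\frac{\lambda^2}2\|g_t\|^2$. Evaluating it at
$\theta_t$ gives
\[
\ell_t(\htheta_t)-\ell_t(\theta_t)\le
\frac{\|\theta_t-\htheta_t\|^2-\|\theta_t-\ttheta_t\|^2}{2\lambda}
+\frac\lambda2\|g_t\|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\|\theta_t-\htheta_t\|^2
&\le\big(\rho\|\theta_{t-1}-\ttheta_{t-1}\|+\sigma\|w_t-\zeta_t\|\big)^2\\
&\le\|\theta_{t-1}-\ttheta_{t-1}\|^2+\kappa\|w_t-\zeta_t\|^2 .
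\end{align*}
The sum telescopes as in \cite{HW15}. For all values of $w$, $\zeta$ and $x$,
\begin{equation}\label{eq:path}
\sum_t\big[\ell_t(\htheta_t)-\ell_t(\theta_t)\big]\le
\frac{\kappa}{2\lambda}\|w-\zeta\|^2+\frac\lambda2\sum_t\|g_t\|^2 .
\end{equation}

Take expectations in \eqref{eq:path} with $\zeta$ equal to the vector $w'$ of
Lemma~\ref{lem:couple}. The terms $\ell_t(\htheta_t)$ and $g_t$ depend only on
$(x,\zeta)$, and $\ell_t(\theta_t)$ depends only on $(x,w)$. Each of these two
pairs has the same law as in an actual run. In an actual run, $\xi_t$ is
independent of $(\htheta_t,\theta_t)$. So the left side has expectation
$\cE/2$, and $\sum_t\E\|g_t\|^2\le\cE+\cV/\kappa$. Therefore
\[
(1-\lambda)\,\cE\le\frac\kappa\lambda\,\cP+\frac\lambda\kappa\,\cV
\le2\sqrt\varepsilon\,\cV ,
\]
and $\lambda\le1/2$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}

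Below, $c$ and $C$ are positive absolute constants that may change from line
to line.

\paragraph{The model.}
Fix integers $k\ge4$ and $L\ge2$ with $2^k\ge8L^2$, and a table
$G:\{\pm1\}^k\to\{\pm1\}^L$. Set
\begin{gather*}
n=L^2,\qquad M=288n^3k^3,\qquad \gamma=\frac1{12L^{3/2}},\\
\sigma^2=\frac1M,\qquad \rho^2=1-\frac1M,\qquad \bar\rho^2=\rho^2-\frac1n .
\end{gather*}
For $1\le j\le n$, let $c_j=(1-\rho^{2M+2})^{1/2}\bar\rho^{\,j-1}$. Then
$c_j^2\ge(1-1/e)(1-2/n)^n$, so $c_j\ge1/6$. Choose $\beta$ so that a standard
Gaussian $g$ exceeds it with probability $1/(8n)$. Then
$0<\beta\le\sqrt{2\log 8n}\le k$.

For $z=(z^0,\ldots,z^k)\in\reals^{k+1}$, let $\key(z)$ be the sign pattern of
$(z^1,\ldots,z^k)$, and define
\begin{align*}
a(z)&=\min\big\{1/k,\ (z^0-\beta-1/k)_+,\ |z^1|,\ldots,|z^k|\big\},\\
\psi_j(z)&=a(z)\,G(\key(z))_{\lceil j/L\rceil}.
\end{align*}
Each $\psi_j$ is $1$-Lipschitz. Indeed, $a$ is $1$-Lipschitz, and
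$a(z)+a(z')\le\|z-z'\|$ whenever the two keys differ.

The state consists of cells $y^1,\ldots,y^{M+n}\in\reals^{k+1}$ and an
observed scalar $r$. The map $\Phi$ puts zero in the first cell and discards
the content of the last. It moves the content of cell $j$ to cell $j+1$,
multiplied by $\rho$ if $j\le M$ and by $\bar\rho$ otherwise. It replaces $r$
by $(1-1/L)r+\gamma h$, where
\[
h=\max_{j\le n}\big(\psi_j(y^{M+j}/c_j)\big)_+
-\max_{j\le n}\big(-\psi_j(y^{M+j}/c_j)\big)_+ .
\]
If the last $n$ cells change by a vector of norm $A$, then $h$ changes by at
most $12A$. By convexity,
\[
\big((1-1/L)|\Delta r|+12\gamma A\big)^2\le(1-1/L)|\Delta r|^2+A^2/n .
\]
Since $1-1/L\le\rho^2$ and $\bar\rho^2+1/n=\rho^2$, the map $\Phi$ is
$\rho$-Lipschitz. Thus $\kappa=1$. One evaluation of $\Phi$ takes at most $n$
lookups in $G$.

Let $h_t$ be the value of $h$ at time $t$, and let the process continue beyond
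time $T$. Write $c_1z_s$ for the content of cell $M+1$ at time $s$, with
$z_s=0$ for $s\le0$. At time $s+j-1\ge0$, cell $M+j$ holds
$c_j(z_s+\nu_{s,j})$, where $\nu_{s,j}$ collects the noise added after time
$s$. The vectors $z_s$ and the arrays $(\nu_{s,j})_j$ use disjoint noise
variables, so they are all independent. The coordinates of $z_s$ are
independent centered Gaussians of variance at most one, and exactly one when
$s>M$. Finally,
\begin{equation}\label{eq:nu}
\E\|\nu_{s,j}\|^2\le\frac{36n(k+1)}{M}\le\frac1{4n^2k^2}.
\end{equation}

\paragraph{The Bayes predictor.}
Let $\omega_s=0$ if $z_s^0\le\beta$. Otherwise, let $\omega_s$ record
$\key(z_s)$ and the value $a(z_s)$ rounded down to a multiple of $1/n$. It is
nonzero with probability at most $1/(8n)$ and has at most $2^k(n+1)$ nonzero
values. Hence $\omega=(\omega_1,\ldots,\omega_T)$ has entropy at most $CTk/n$.

Compute $\bar h_t$ like $h_t$, but with the recorded keys and rounded
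amplitudes. Let $\bar r_0=0$ and
$\bar r_{t+1}=(1-1/L)\bar r_t+\gamma\bar h_t$. This sequence is a function of
$\omega$, and it lies in $[-1,1]$. We have
$|h_t-\bar h_t|\le2\max_j\|\nu_{t-j+1,j}\|+2/n$. With \eqref{eq:nu},
$\gamma L\le1$ and $\sigma^2L\le1/n$, this gives
$\E(r_t-\bar r_t)^2\le C/n$.

Let $\varphi(u)=\E\operatorname{sign}(u+g)$. This function is $1$-Lipschitz,
and $\varphi'\ge1/3$ on $[-1,1]$. Predict $\operatorname{sign}(x_t)$ by
exponential weights, with one expert $\varphi(\bar r_t)$ for each value of
$\omega$ and the law $\pi$ of $\omega$ as prior. The squared loss on $[-1,1]$
is $1/8$-exp-concave. So the weighted average $q_t$ has regret at most
$8\log(1/\pi(\omega))$ against every expert \cite[Section 3.3]{CBL06}.

Apply this bound to the true $\omega$. Given the process noise and the earlier
observations, $\operatorname{sign}(x_t)$ has mean $\varphi(r_t)$. Taking
expectations yields
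\[
\sum_t\E\big(q_t-\varphi(r_t)\big)^2\le
\sum_t\E(\bar r_t-r_t)^2+8\,\E\log\frac1{\pi(\omega)}\le\frac{CTk}n .
\]
Moreover,
$|\varphi^{-1}(q_t)-r_t|\le3|q_t-\varphi(r_t)|+4|\bar r_t-r_t|$. Hence, for an
absolute constant $C_0\ge1$ and every table $G$,
\begin{equation}\label{eq:bayes}
\cP\le C_0\,kT/L^2 .
\end{equation}

\paragraph{Isolated keys.}
For $M<s\le T-n$, let $\cG_s$ be the event that
\begin{itemize}
\item[(i)] $z_s^0>\beta+3/k$, and $|z_s^i|>2/k$ for $1\le i\le k$;
\item[(ii)] $z_{s'}^0\le\beta$ whenever $0<|s'-s|<n$;
\item[(iii)] $\|\nu_{s',j}\|\le1/k$ whenever $|s'-s|<n$ and $j\le n$.
\end{itemize}
These three events are independent. The hazard rate of $g$ at $u\ge0$ is at
most $u+1$, and $\beta\le k$, so $g$ exceeds $\beta+3/k$ with probability at
least $c/n$. As $(1-2/k)^k\ge1/16$, event (i) has probability at least $c/n$.
Event (ii) has probability at least $3/4$. Event (iii) has probability at
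least $1/2$, by \eqref{eq:nu} and Markov's inequality. Thus $\cG_s$ has
probability at least $c/n$.

Condition on $\cG_s$. Then $\key(z_s)$ is uniform, and it is independent of
the other $z_{s'}$, of the $\nu_{s',j}$ and of the noise added to $r$. Put
$U=G(\key(z_s))$. For $1\le j\le n$, we have
$h_{s+j-1}=U_{\lceil j/L\rceil}/k$. Hence
\begin{equation}\label{eq:signal}
r_t=r_t^0+\sum_{i=1}^LU_iv_i(t),\qquad
v_i(t)=\frac\gamma k\sum_{u\in I_i,\ u<t}(1-1/L)^{t-1-u},
\end{equation}
where $I_i=\{s+(i-1)L,\ldots,s+iL-1\}$. The sequence $r^0$ does not involve
$\key(z_s)$, and it can be computed with $nT$ lookups.

Let $\alpha=\gamma L/k$. Young's convolution inequality gives
$\|v_i\|_2\le\alpha\sqrt L\le1/12$. If $t=s+(i-1)L+m$ with $L/2\le m\le L$,
then
\begin{equation}\label{eq:v}
0.39\,\alpha\le v_i(t)\le\alpha .
\end{equation}
For an algorithm with estimates $\hat r_t$, define its score by
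\[
X_s=\frac1n\sum_{t=s+1}^{s+n}\min\big\{1,(\hat r_t-r_t)^2/\alpha^2\big\}.
\]

Consider the experiment in which $U$ in \eqref{eq:signal} is replaced by
independent uniform signs. Fix the table, the algorithm's coins, $r^0$ and all
signs but $U_i$. The two possible laws of $x$ are within $\|v_i\|_2\le1/12$ in
total variation. Every estimate is at distance at least $v_i(t)$ from one of
the two possible values of $r_t$. So each term of $X_s$ covered by
\eqref{eq:v} has expectation at least
$\frac12\cdot\frac{11}{12}\cdot0.39^2$. These are at least half of the terms,
and hence $\E X_s\ge1/30$ in this experiment.

Now build a test that receives a string $U$. It picks $s$ uniformly from
$\{M+1,\ldots,T-n\}$ and samples $r^0$ given $\cG_s$. It forms $r$ by
\eqref{eq:signal}, adds measurement noise, runs the algorithm, and accepts
with probability $X_s$. It accepts a uniform string with probability at least
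$1/30$.

Suppose that the test distinguishes a uniform string from the value of $G$ at
a uniform key with advantage at most $1/60$. Then, in the true model, the
average of $\E[X_s\mid\cG_s]$ over $s$ is at least $1/60$. If two of the
events $\cG_s$ occur, their windows $\{s+1,\ldots,s+n\}$ are disjoint, by (i)
and (ii). For $T\ge2d\ge2(M+n)$, it follows that
\begin{equation}\label{eq:hard}
\sum_t\E(\hat r_t-r_t)^2\ge n\alpha^2\sum_s\E\big[X_s\mathbf 1_{\cG_s}\big]
\ge c\,T\alpha^2\ge\frac{c\,T}{k^2L}.
\end{equation}

\paragraph{Part (a).}
Take the family of all tables, and let $G$ be uniformly random. The test makes
at most $n(N+T)\le2nN$ lookups. Run it on a uniform string $U$ that is
independent of $G$. Run it again, with the same coins, after overwriting $G$
at an independent uniform key with $U$. The two runs agree unless the first
one looks up that key. The advantage is therefore at most $2nN2^{-k}$.

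Choose $k=\lceil C_1\log(N/\varepsilon)\rceil$ and
$L=\lceil\sqrt{C_0k/\varepsilon}\,\rceil$, where the absolute constant $C_1$
is large enough that $2^k\ge120nN$. Then \eqref{eq:bayes} gives
$\cP\le\varepsilon T$ for every table. The bound \eqref{eq:hard} holds on
average over $G$, and hence for some $G$. Its right side is at least
$c\sqrt\varepsilon\,Tk^{-5/2}$. The dimension is
$d=(k+1)(M+n)+1\le C\varepsilon^{-3}k^7$.

\paragraph{Part (b).}
We use the theorem of \cite{HILL99}. If one-way functions exist, then for
every integer $b\ge2$ there is a polynomial-time map $G$ from $k$ bits to
$k^b$ bits with the following property. No randomized polynomial-time test
distinguishes its value at a uniform key from a uniform string with
non-negligible advantage.

Take this $G$, with $L=k^b$, $T=2d$ and $\varepsilon=C_0k^{1-2b}$. For a
polynomial-time algorithm, the test above can be run in polynomial time, up to
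negligible sampling and rounding errors. Conditioning on $\cG_s$ is done by
rejection sampling. For large $k$, \eqref{eq:hard} therefore bounds the error
below by $c\,Tk^{-2-b}$. If $b$ is chosen so that $\delta(2b-1)>5/2$, this
exceeds $\varepsilon^{1/2+\delta}T$ for all large $k$. \hfill$\Box$

\end{document}
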